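# The Number of Sub-Models Needed to Write a Semiparametric Ridge Estimator as a Model Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ullah, Wan, Wang, Zhang and Zou (2014) identify generalized ridge regression with model averaging after the regressors have been orthogonalized. In the original $q$ regressors, their semiparametric ridge estimator is known to be an average of all $2^q$ sub-model estimators. We ask how many sub-models are needed when the design has full column rank. For an exact identity we find the number. It lies between $q+1$ and $1+q(q+1)/2$, always suffices, and is necessary for almost all window-widths. Our main result is that an approximate identity needs a number of sub-models that does not depend on $q$. If $X'X$ has condition number at most $\kappa$, a simple average of $k$ sub-models reproduces the ridge hat matrix to within $C\kappa^2k^{-1/8}\log k$ in operator norm. The proof uses the solution of the Kadison–Singer problem, and the result in turn implies the paving form of that solution. No rate faster than $k^{-1/2}$ holds uniformly over designs with $\kappa\le4$. As a by-product, we extend the asymptotic optimality of the Mallows window-widths to growing $q$, under sub-Gaussian errors and a growth condition on the risk.

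## 1 Introduction

The generalized ridge regression estimator of Hoerl and Kennard (1970) shrinks each principal component by its own biasing factor. Ullah, Wan, Wang, Zhang and Zou (2014), hereafter UWWZZ, obtained a related estimator by inserting kernel density estimates into the population normal equations. Their semiparametric (SP) estimator gives each original regressor a biasing factor, determined by a window-width. Model averaging instead combines least squares fits from several sub-models (Hansen (2007); Wan, Zhang and Zou (2010)).

The central result of UWWZZ is that ridge estimation and model averaging coincide algebraically once the design is orthogonalized. They found no such connection for the SP estimator in the original regressors. One does follow from an identity of Leamer and Chamberlain (1976), which writes a ridge estimator with diagonal penalty as an average of all $2^q$ sub-model estimators, with determinantal weights. Mutný, Dereziński and Krause (2020) state this identity as an expectation under a determinantal point process.

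Drawing $k$ sub-models independently from those weights gives an operator norm error of order $\{\log(2q)/k\}^{1/2}$, by the matrix Hoeffding inequality (Tropp (2012)). This is the best earlier bound we know for correlated fixed designs. LeJeune, Javadi and Baraniuk (2020) relate ridge regression to large ensembles of random sub-models, asymptotically and for Gaussian designs.

The aim of this paper is to carry the equivalence of UWWZZ to correlated regressors with as few sub-models as possible. For designs of full column rank, we determine the number needed for an exact identity at almost all window-widths. For designs with bounded condition number, we then remove the factor $\log q$ from the approximate identity, at the cost of a slower rate in $k$. Independent determinantal draws cannot do this. To our knowledge both results are new.

The second proof uses theorems of Kyng, Luh and Song (2020) and Ravichandran and Srivastava (2021), which build on Marcus, Spielman and Srivastava (2015). The hat matrix is a nonlinear function of the set of included regressors, so these theorems do not apply to it directly. We apply them along a walk of small steps, in the spirit of the rounding walks of Bansal (2010) and Lovett and Meka (2015).

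Section 2 introduces the estimators. Sections 3 and 4 treat the exact and approximate connections. Section 5 gives consequences for window-width selection, and Section 6 concludes.

## 2 The SP Estimator and Averages of Sub-Models

Let $Y$ be an $n\times1$ response and $X$ a fixed $n\times q$ matrix of rank $q$. Put $G=X'X$. The SP estimator is

$$\tilde\beta=M(d)X'Y,\qquad M(d)=(G+D)^{-1},\qquad D=\operatorname{diag}(d_1,\dots,d_q). \tag{1}$$

Here $d_j=nh_j^2\mu_2$, where $h_j$ is the $j$-th window-width and $\mu_2$ is the second moment of the kernel. We allow $d\in[0,\infty]^q$. The limiting value $d_j=\infty$ deletes the $j$-th regressor.

For $S\subset\{1,\dots,q\}$, let $M_S$ be the $q\times q$ matrix equal to $(G_{SS})^{-1}$ in the rows and columns of $S$ and zero elsewhere. The empty model has $M_\emptyset=0$. The least squares estimator in sub-model $S$ is $M_SX'Y$. The matrices $M_S$ are the values of $M(d)$ at the points $d\in\{0,\infty\}^q$. The hat matrices are $P(d)=XM(d)X'$ and $P_S=XM_SX'$.

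A model average has weights $w_S\ge0$ summing to one. It equals the SP estimator for every $Y$ if and only if

$$M(d)=\sum_S w_SM_S. \tag{2}$$

The Leamer–Chamberlain solution of (2) is $w_S=\det(G_{SS})\prod_{j\notin S}d_j/\det(G+D)$, for finite $d$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The coordinate vectors are $e_j$, and $B^\circ$ is the matrix $B$ with its diagonal set to zero. The letter $C$ denotes absolute constants. A matrix is $O(x)$ if its operator norm is at most $Cx$.

## 3 Exact Connection between the SP Estimator and Model Averaging

Join two distinct regressors $j$ and $l$ when $G_{jl}\ne0$. Let $q_1,\dots,q_m$ be the sizes of the connected components of this graph, and define

$$N=1+\sum_{a=1}^m \frac{q_a(q_a+1)}2 .$$

Let $N(d)$ be the least number of nonzero weights in a solution of (2). Then

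$$N(d)\le N\ \text{ for every } d,\qquad N(d)=N\ \text{ for almost every } d\in(0,\infty)^q. \tag{3}$$

The second statement remains true if negative weights summing to one are allowed. A solution with at most $N$ sub-models can be computed from $G$ and $d$ in a number of arithmetic operations polynomial in $q$.

**Proof of (3).** All the matrices $M(d)$ lie in the space $\mathcal L$ of symmetric matrices that are block diagonal along the components. This space has dimension $N-1$.

Suppose that $0<d_j<\infty$. Let $M^0$ and $M^\infty$ be the values of $M(d)$ when $d_j$ is replaced by $0$ and by $\infty$, and put $c=M^0e_j$. Then $c_j>0$, and the Sherman–Morrison formula gives

$$M(d)=M^0-\frac{d_j\,cc'}{1+d_jc_j},\qquad M^\infty=M^0-\frac{cc'}{c_j}.$$

Therefore

$$M(d)=\frac1{1+d_jc_j}M^0+\frac{d_jc_j}{1+d_jc_j}M^\infty. \tag{4}$$

Start from the single term $M(d)$. For $j=1,\dots,q$ in turn, apply (4) to every term of the current convex combination, skipping $j$ if $d_j\in\{0,\infty\}$. After each pass, reduce the number of terms from at most $2N$ to at most $N$ by Carathéodory's argument: more than $N$ points of $\mathcal L$ are affinely dependent, so the weights can be moved along a dependence until one vanishes. After the last pass every term is some $M_S$. This proves the upper bound and the claim about computation.

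We next show that the $M_S$ span $\mathcal L$. Put $\gamma_j=1/d_j$ and $\Lambda=\operatorname{diag}(\gamma)$. For small positive $\gamma$,

$$M(d)=\sum_{p\ge0}(-1)^p\Lambda(G\Lambda)^p .$$

The left side lies in the span of the $M_S$, and hence so does every coefficient of this power series in $\gamma$. The coefficient of $\gamma_j$ is $e_je_j'$.

For distinct $j,l$ in one component, take a shortest path $j=j_0,j_1,\dots,j_p=l$. The coefficient of $\gamma_{j_0}\cdots\gamma_{j_p}$ is a sum over the orderings of these indices. A shortest path has no chords, so only the path and its reverse contribute. The coefficient is thus

$$(-1)^pG_{j_0j_1}\cdots G_{j_{p-1}j_p}\,(e_je_l'+e_le_j'),$$

with a nonzero scalar factor. These matrices span $\mathcal L$.

Finally, fix any $N-1$ sub-models. Their affine combinations lie in a set $\{\varphi=a\}$, where $\varphi$ is a nonzero linear functional on $\mathcal L$. Suppose the rational function $\varphi(M(d))-a$ vanished identically. Taking limits would give $\varphi(M_S)=a$ for all $S$. The empty model would give $a=0$, and the spanning property would give $\varphi=0$, a contradiction. So the zero set of this function has measure zero. There are finitely many choices of sub-models, and (3) follows. ∎

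Although the weights need not be unique, the total weight on each regressor is. Since $(M_SG)_{jj}$ is one for $j\in S$ and zero otherwise, every solution of (2) satisfies

$$w_j^*:=\sum_{S\ni j}w_S=\{M(d)G\}_{jj}. \tag{5}$$

When $G=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, we have $N=q+1$, and (5) becomes $w_j^*=\lambda_j/(\lambda_j+d_j)$. This is relation (24) of UWWZZ.

As an illustration, let $q=2$, $G_{11}=G_{22}=2$, $G_{12}=1$ and $D=I$. Then $N=4$. The only solution of (2) puts weights $1/8$, $2/8$, $2/8$ and $3/8$ on $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$.

## 4 Connection with a Bounded Number of Sub-Models

Rescaling the columns of $X$ changes neither the matrices $P_S$ nor the family $\{P(d)\}$. We assume that, after some such rescaling,

$$\lambda_{\max}(G)/\lambda_{\min}(G)\le\kappa. \tag{6}$$

The main result of the paper is the following. *Under (6), for every $d\in[0,\infty]^q$ and every integer $k\ge2$, there are sub-models $S_1,\dots,S_k$, not necessarily distinct, such that*

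$$\Big\|P(d)-\frac1k\sum_{i=1}^kP_{S_i}\Big\|\le C\kappa^2k^{-1/8}\log k. \tag{7}$$

Neither $n$ nor $q$ enters the bound. The sub-models depend only on $X$, $d$ and $k$, so the same average serves every response vector.

For an orthogonal design the error can be made at most $1/(2k)$. It suffices to put regressor $j$ in $kw_j^*$ of the sub-models, rounded to the nearest integer. Even there, independent determinantal draws fail for fixed $k$. If $D=G$, the draws are uniform subsets. As $q\to\infty$, some regressor then belongs to all $k$ of them with probability tending to one, and the error is $1/2$.

Correlation rules out the rate $1/k$. *For every $k$ there is a design satisfying (6) with $\kappa=4$ such that, for $D=I$, every average of $k$ sub-models satisfies*

$$\Big\|P(d)-\sum_{i=1}^kw_iP_{S_i}\Big\|\ge\frac1{120\sqrt k}. \tag{8}$$

### 4.1 A Reparameterization of the Biasing Factors

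Put $\omega=\sqrt\kappa$, and scale $X$ so that the eigenvalues of $G$ lie in $[1/\omega,\omega]$. Define

$$A=(I-G)(I+G)^{-1},\qquad T=(I-A^2)^{1/2}.$$

Then $\|A\|\le\rho:=(\omega-1)/(\omega+1)$. Write $d_j=(1-z_j)/(1+z_j)$ with $z\in[-1,1]^q$, and let $Z=\operatorname{diag}(z)$. The vertices of the cube are the sub-models, with $S=\{j:z_j=1\}$. Define

$$J(z)=2G^{1/2}M(d)G^{1/2}-I,\qquad V(z)=(I-AZ)^{-1}T,\qquad B(z)=(I-AZ)^{-1}A.$$

The matrices $J(z)$ and $B(z)$ are symmetric. Since $XG^{-1/2}$ has orthonormal columns, the left sides of (7) and (8) are one half of the same expressions with $J$ in place of $P$.

We have $(G+D)(I+Z)=(I+G)(I-AZ)$, and so

$$M(d)=\{I+(I+A)Z(I-AZ)^{-1}\}(I+G)^{-1}.$$

This extends by continuity to the whole cube. Using $(I+G)^{-1}=(I+A)/2$ and $G^{1/2}(I+A)=T$, we obtain

$$J(z)=-A+TZ(I-AZ)^{-1}T. \tag{9}$$

This is the transfer function form familiar from systems theory. We need three of its properties.

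First,

$$I-J(z)^2=V(z)'(I-Z^2)V(z). \tag{10}$$

Indeed, $x=V(z)y$ satisfies $x=AZx+Ty$ and $J(z)y=TZx-Ay$. The matrix $\begin{pmatrix}A&T\\T&-A\end{pmatrix}$ is orthogonal, so $\|x\|^2+\|J(z)y\|^2=\|Zx\|^2+\|y\|^2$. This is (10). In particular $\|J(z)\|\le1$.

Second,

$$\omega^{-1}I\preceq V(z)V(z)'\preceq\omega I,\qquad \|B(z)\|\le(\omega-1)/2. \tag{11}$$

To see this, let $x=(I-ZA)^{-1}u$, so that $\|V(z)'u\|^2=\|x\|^2-\|Ax\|^2$. We also have

$$(1-\rho)\|x\|\le\|x\|-\|Ax\|\le\|u\|\le(1+\rho)\|x\|.$$

Hence $\|V(z)'u\|^2$ is at most $(1+\rho)\|x\|\|u\|\le\omega\|u\|^2$, and at least $(1-\rho^2)\|x\|^2\ge\|u\|^2/\omega$. The last bound in (11) follows from $\|B(z)\|\le\rho/(1-\rho)$.

Third, let $z$ and $z+\delta$ lie in the cube. Put $\Delta=\operatorname{diag}(\delta)$ and $V=V(z)$. Then

$$J(z+\delta)-J(z)=V'\Delta\{I-B(z)\Delta\}^{-1}V=V'\{\Delta+\Delta B(z+\delta)\Delta\}V. \tag{12}$$

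Indeed, (9) and the identity $Z(I-AZ)^{-1}=(I-ZA)^{-1}Z$ show that the difference equals $V'\Delta V(z+\delta)$. The definitions give

$$V(z+\delta)=\{I-B(z)\Delta\}^{-1}V=\{I+B(z+\delta)\Delta\}V.$$

### 4.2 Balancing Linear and Quadratic Terms

We use two published results.

**(a)** (Kyng, Luh and Song (2020).) For any vectors $u_1,\dots,u_m$ there are signs $\theta_a\in\{-1,1\}$ with

$$\Big\|\sum_a\theta_au_au_a'\Big\|\le4\Big\|\sum_a\|u_a\|^2u_au_a'\Big\|^{1/2}.$$

**(b)** (Ravichandran and Srivastava (2021).) Let $0<\tau<1$, and take $m$ symmetric $q\times q$ matrices with zero diagonal and norm at most one. Then $\{1,\dots,q\}$ can be partitioned into at most $Cm\tau^{-2}$ sets such that, on each set, the principal submatrix of each matrix has largest eigenvalue at most $\tau$.

They have the following consequence. Let $0<\tau\le1/2$ and $k\ge\tau^{-8}$. For $i=1,\dots,k$, let $W_i$ be a $q\times p$ matrix, and let $K_{i1},K_{i2}$ be symmetric $q\times q$ matrices with zero diagonal. Suppose all of them have norm at most one. Then there are diagonal sign matrices $\Theta_1,\dots,\Theta_k$ such that

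$$\frac1k\sum_iW_i'\Theta_iW_i=O(\tau^2),\qquad \frac1k\sum_iW_i'\Theta_iK_{ia}\Theta_iW_i=O(\tau)\quad(a=1,2). \tag{13}$$

**Proof of (13).** For each $i$, apply (b) to $\pm K_{i1}$ and $\pm K_{i2}$. Allowing empty sets, we obtain partitions $I_{i1},\dots,I_{ir}$ with a common $r\le C\tau^{-2}$. Let $\Pi_{ib}$ be the coordinate projection on $I_{ib}$. Then $\|\Pi_{ib}K_{ia}\Pi_{ib}\|\le\tau$.

We choose the signs in stages $b=1,\dots,r$. Stage $b$ fixes the entries of $\Theta_i$ on $I_{ib}$, for all $i$ together. At that stage the matrices $\Theta_i^{<b}=\Theta_i\sum_{c<b}\Pi_{ic}$ are already known. For $j\in I_{ib}$, define

$$u_{ij}=\begin{pmatrix}W_i'\\ W_i'\Theta_i^{<b}K_{i1}\\ W_i'\Theta_i^{<b}K_{i2}\end{pmatrix}e_j .$$

The stacked matrix has norm at most $\sqrt3$. Thus $\|u_{ij}\|^2\le3$ and $\sum_ju_{ij}u_{ij}'\preceq3I$ for each $i$. By (a), we can choose signs with

$$\Big\|\sum_i\sum_{j\in I_{ib}}\theta_{ij}u_{ij}u_{ij}'\Big\|\le12\sqrt k .$$

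The blocks in the first block row of this matrix are

$$\sum_iW_i'\Theta_i\Pi_{ib}W_i\qquad\text{and}\qquad\sum_iW_i'\Theta_i\Pi_{ib}K_{ia}\Theta_i^{<b}W_i\quad(a=1,2),$$

so each has norm at most $12\sqrt k$. Summing the first over $b$ bounds the linear term of (13) by $12r/\sqrt k\le C\tau^2$.

For the quadratic term, split $K_{ia}$ into its strictly lower block triangular part, the transpose of that part, and its block diagonal part. The first two contribute at most $24r/\sqrt k$ together. The third contributes at most $\tau$. ∎

### 4.3 The Upper Bound

**Proof of (7).** The left side of (7) is at most one, so we may assume $k\ge256$. Put $\tau=k^{-1/8}\le1/2$ and $\eta=\tau/\omega$.

We move $k$ points $z_1,\dots,z_k$ through the cube, all starting at the point that corresponds to $d$. Write $J_i,V_i,B_i$ for the values of $J,V,B$ at $z_i$, and define

$$\bar J=\frac1k\sum_iJ_i,\qquad Q=\frac1k\sum_i(I-J_i^2).$$

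By (10), $0\preceq Q\preceq I$. We shall make $Q$ small while hardly changing $\bar J$, and then round each point to a vertex.

*One step.* Call coordinate $j$ of $z_i$ active if $|z_{ij}|\le1-2\eta$, and let $\Pi_i$ be the projection on the active coordinates. Apply (13) with

$$W_i=(2\omega)^{-1/2}\,\Pi_i\,[\,V_i,\ V_iJ_i\,],\qquad K_{i1}=B_i^\circ/\omega,\qquad K_{i2}=(V_iV_i')^\circ/\omega .$$

These matrices have norm at most one by (11). For $K_{i2}$, note that $V_iV_i'$ and its diagonal both lie between $0$ and $\omega I$.

Put $\Xi_i=\eta\Theta_i\Pi_i$, with diagonal entries $\xi_{ij}$. Since $\eta\omega=\tau$, (13) gives

$$\frac1k\sum_i[\,V_i,\ V_iJ_i\,]'\,F_i\,[\,V_i,\ V_iJ_i\,]=O(\tau^3) \tag{14}$$

for each of the three choices

$$F_i=\Xi_i,\qquad F_i=\Xi_iB_i^\circ\Xi_i,\qquad F_i=\Xi_i(V_iV_i')^\circ\Xi_i.$$

Now move $z_i$ to $z_i+\delta_i$, where

$$\delta_{ij}=\frac{\xi_{ij}}{1+(B_i)_{jj}\,\xi_{ij}} .$$

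Only active coordinates move, and $|\delta_{ij}|\le2\eta$, so the points stay in the cube. The denominator is chosen so that, with $\Delta_i=\operatorname{diag}(\delta_i)$,

$$\Delta_i(I-B_i\Delta_i)^{-1}=\Xi_i(I-B_i^\circ\Xi_i)^{-1}.$$

Let $\Gamma_i$ be the resulting change in $J_i$. We have $\|B_i^\circ\Xi_i\|\le\tau$ and $\|V_i\|^2\|\Xi_i\|\le\tau$. Hence (12) and the geometric series give

$$\Gamma_i=V_i'\Xi_iV_i+V_i'\Xi_iB_i^\circ\Xi_iV_i+O(\tau^3),\qquad \Gamma_i^2=V_i'\Xi_iV_iV_i'\Xi_iV_i+O(\tau^3).$$

The first two choices in (14) yield

$$\frac1k\sum_i\Gamma_i=O(\tau^3),\qquad\frac1k\sum_i\Gamma_iJ_i=O(\tau^3). \tag{15}$$

The third choice removes the off-diagonal part of $V_iV_i'$ from the average of $\Gamma_i^2$. The diagonal entries of $V_iV_i'$ are at least $1/\omega$ by (11). Therefore

$$\frac1k\sum_i\Gamma_i^2\succeq\frac{\eta^2}{\omega}\,\frac1k\sum_iV_i'\Pi_iV_i-C\tau^3I .$$

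An inactive coordinate has $1-z_{ij}^2\le4\eta$. So (10) and (11) give $I-J_i^2\preceq V_i'\Pi_iV_i+4\eta\omega I$, and

$$\frac1k\sum_i\Gamma_i^2\succeq\frac{\tau^2}{\omega^3}Q-C\tau^3I. \tag{16}$$

The new value of $Q$ is $Q-k^{-1}\sum_i(J_i\Gamma_i+\Gamma_iJ_i+\Gamma_i^2)$. By (15) and (16), one step therefore satisfies

$$\|\bar J_{\rm new}-\bar J\|\le C\tau^3,\qquad Q_{\rm new}\preceq\Big(1-\frac{\tau^2}{\omega^3}\Big)Q+C\tau^3I. \tag{17}$$

*Iteration.* Take $\lceil\omega^3\tau^{-2}\log(1/\tau)\rceil$ steps, choosing new signs each time. By (17), $\bar J$ changes in total by at most $C\omega^3\tau\log(1/\tau)$. At the end,

$$\|Q\|\le\tau+C\tau^3\cdot\frac{\omega^3}{\tau^2}\le C\omega^3\tau .$$

*Rounding.* Replace each $z_i$ by a nearest vertex $s_i$. The displacement satisfies

$$\delta_{ij}^2\le|\delta_{ij}|=1-|z_{ij}|\le1-z_{ij}^2.$$

The second expression in (12), together with (10) and (11), gives

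$$\pm\{J(s_i)-J_i\}\preceq\Big(1+\frac{\omega-1}2\Big)V_i'(I-Z_i^2)V_i\preceq\omega(I-J_i^2).$$

Rounding thus changes $\bar J$ by at most $\omega\|Q\|\le C\omega^4\tau$.

In all, $k^{-1}\sum_iJ(s_i)$ is within $C\omega^4\tau\log(1/\tau)$ of the starting value of $\bar J$. Since $\omega^4=\kappa^2$ and $\tau=k^{-1/8}$, this is (7). ∎

Result (7) itself implies the paving form of the Kadison–Singer theorem for real symmetric matrices. To see this, note first that for a vertex $s$ with $\Theta=\operatorname{diag}(s)$, (9) reads

$$J(s)-J(0)=T(\Theta-A)^{-1}T. \tag{18}$$

Let $K$ be symmetric with zero diagonal and $\|K\|\le1$. For $0<\epsilon\le1/3$, take $A=\epsilon K$ and $G=(I-A)(I+A)^{-1}$, so that (6) holds with $\kappa=4$. Choose $k$, depending only on $\epsilon$, so that the right side of (7) is at most $\epsilon^2$. Applying (7) at $z=0$ and expanding (18) gives

$$\frac1k\sum_i(\Theta_i+\epsilon\,\Theta_iK\Theta_i)=O(\epsilon^2).$$

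Sort the indices into at most $2^k$ classes by their sign patterns. On each class, the off-diagonal part of the left side is $\epsilon$ times the principal submatrix of $K$. Each such submatrix is therefore $O(\epsilon)$, which is the paving property.

### 4.4 The Lower Bound

**Proof of (8).** Fix $k$ and let $q\to\infty$. Let $\Omega$ be a symmetric $q\times q$ matrix with zero diagonal and independent $N(0,1)$ entries above it. Let $A$ be the symmetric matrix of norm at most $1/3$ that is nearest to $\Omega/(8\sqrt q)$ in Frobenius norm. It is standard that $\|\Omega\|/\sqrt q\to2$ in probability. So the event $\mathcal O=\{\|\Omega\|<8\sqrt q/3\}$ has probability tending to one, and on it $A=\Omega/(8\sqrt q)$.

For a diagonal sign matrix $\Theta$, put $F=(\Theta-A)^{-1}$. Then $\|F\|\le3/2$ and $\|F-\Theta\|\le1/2$. Projection on a convex set is nonexpansive. Hence $F$ is a $q^{-1/2}$-Lipschitz function of the independent entries of $\Omega$, in Frobenius norm. On $\mathcal O$, for $j\ne l$,

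$$8\sqrt q\;\partial F_{jl}/\partial\Omega_{jl}=F_{jj}F_{ll}+F_{jl}^2 .$$

Let $f_j=EF_{jj}$, so that $1/2\le|f_j|\le3/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(F_{jj})\le1/q$. Gaussian integration by parts then gives, uniformly in $j\ne l$ and $\Theta$,

$$8\sqrt q\,E(\Omega_{jl}F_{jl})=f_jf_l+EF_{jl}^2+o(1). \tag{19}$$

Moreover, $\sum_{j,l}(EF_{jl}^2)^2\le\frac94E\|F\|_F^2\le Cq$.

Now fix weights $w_i$ and sign matrices $\Theta_i$, for $i=1,\dots,k$, and let $f^{(i)}$ be the vector $f$ belonging to $\Theta_i$. Define

$$\bar F=\sum_iw_i(\Theta_i-A)^{-1},\qquad\Psi=\sum_iw_if^{(i)}f^{(i)\prime}.$$

The matrix $\Psi$ has rank at most $k$ and trace at least $q/4$, so $\|\Psi\|_F\ge q/(4\sqrt k)$. Its diagonal has Frobenius norm at most $C\sqrt q$. By (19) and the inequality $E\bar F_{jl}^2\ge\{E(\Omega_{jl}\bar F_{jl})\}^2$,

$$\big(E\|\bar F\|_F^2\big)^{1/2}\ge\frac{\|\Psi\|_F-o(q)}{8\sqrt q}\ge\sqrt q\Big(\frac1{32\sqrt k}-o(1)\Big).$$

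The variable $\|\bar F\|_F$ is $q^{-1/2}$-Lipschitz, so its variance is at most $1/q$ and its mean obeys the same lower bound. Gaussian concentration and $\|\bar F\|\ge\|\bar F\|_F/\sqrt q$ give, for large $q$,

$$\Pr\big\{\|\bar F\|<1/(40\sqrt k)\big\}\le\exp\{-q^2/(Ck)\},$$

uniformly in the weights and signs.

There are $2^{kq}$ choices of signs. The weight simplex has a finite $\ell_1$-net of radius $1/(300\sqrt k)$ whose size does not depend on $q$. Moving the weights to the net changes $\bar F$ by at most $1/(200\sqrt k)$. By a union bound, for large $q$ there is one matrix $A$ for which $\|\bar F\|\ge1/(50\sqrt k)$ for all signs and all weights.

Take $G=(I-A)(I+A)^{-1}$ and $X=G^{1/2}$. The eigenvalues of $G$ lie in $[1/2,2]$, and $D=I$ corresponds to $z=0$. By (18) and $T^2\succeq\frac89I$, the left side of (8) equals

$$\tfrac12\|T\bar FT\|\ge\tfrac49\|\bar F\|\ge\frac1{120\sqrt k}.\qquad∎$$

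## 5 Asymptotically Optimal Selection of Window-Width

Let $Y=\mu+U$, with $EU=0$ and $EUU'=\sigma^2I$ for a fixed $\sigma^2$. We write $P(h)$ for the hat matrix at window-widths $h$. The loss is $L(h)=\|P(h)Y-\mu\|^2$, the risk is $R_1(h)=EL(h)$, and $\xi=\inf_{h\in H}R_1(h)$. Let $\hat h$ minimize over $H$ the Mallows criterion

$$\tilde R_1(h)=\|P(h)Y-Y\|^2+2\hat\sigma^2\operatorname{tr}P(h).$$

UWWZZ prove that $\hat h$ is asymptotically optimal when $q$ is fixed, under conditions that include $\xi\to\infty$, $\mu'\mu/\xi^2\to0$ and convergence of $X'X/n$. Any representation (2) gives an extension to growing $q$, with no restriction on the condition number. The argument is akin to those used for convex aggregation; see Peng (2026).

Put $t(h)=\{1+\operatorname{tr}P(h)\}\log(eq)$. We assume that $\hat\sigma^2=O_p(1)$, and that

$$q\text{ is bounded,}\quad\text{or}\quad Ee^{a'U}\le e^{\nu^2\|a\|^2/2}\ \text{ for all }a\text{ and a fixed }\nu. \tag{20}$$

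We also assume that

$$\sup_{h\in H}\frac{t(h)}{R_1(h)}\to0,\qquad\sup_{h\in H}\frac{\mu'\mu\;t(h)^2}{R_1(h)^3}\to0. \tag{21}$$

For fixed $q$, these assumptions follow from those of UWWZZ. They imply

$$\frac{L(\hat h)}{\inf_{h\in H}L(h)}\xrightarrow{p}1. \tag{22}$$

**Proof of (22).** Let $\Pi_S$ be the projection on the span of $\mu$ and the columns of $X$ in $S$. Define

$$\zeta=\max_S\frac{U'\Pi_SU}{(1+|S|)\log(eq)} .$$

If $q$ is bounded, then $E\zeta\le\sigma^2(q+1)$. Under the second alternative in (20), $E\exp\{U'\Pi_SU/(4\nu^2)\}\le2^{(1+|S|)/2}$, and there are at most $q^s$ sets of size $s$, so a union bound applies. In both cases $\zeta=O_p(1)$.

Write $P=P(h)=\sum_Sw_SP_S$. Taking traces gives $\sum_Sw_S|S|=\operatorname{tr}P$. Hence

$$\|PU\|^2\le U'PU\le\zeta\,t(h).$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}|U'(I-P)\mu|&\le\sum_Sw_S\|\Pi_SU\|\,\|(I-P_S)\mu\|\\&\le\{\zeta\,t(h)\,\mu'(I-P)\mu\}^{1/2}\le\{\zeta\,t(h)\}^{1/2}\{\mu'\mu\,R_1(h)\}^{1/4}.\end{aligned}$$

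We also have

$$L(h)=\|PU-(I-P)\mu\|^2,\qquad R_1(h)=\|(I-P)\mu\|^2+\sigma^2\operatorname{tr}P^2,$$

$$\tilde R_1(h)-U'U-L(h)=2U'(I-P)\mu-2U'PU+2\hat\sigma^2\operatorname{tr}P .$$

By (21), both $L(h)/R_1(h)$ and $\{\tilde R_1(h)-U'U\}/R_1(h)$ tend to one in probability, uniformly over $H$. This gives (22). ∎

The results of Sections 3 and 4 hold for all $Y$ at once, so they apply at the data-dependent $\hat h$. The exact average of at most $N$ sub-models therefore satisfies (22).

For the simple average of $k$ sub-models, let $\epsilon_k$ be the right side of (7). Its fit differs from the SP fit by at most $\epsilon_k$ times the norm of the full least squares fit. That norm is $O_p\{(\mu'\mu+q)^{1/2}\}$. Under the assumptions of this section, the simple average is thus also asymptotically optimal relative to $H$ whenever $\epsilon_k^2(\mu'\mu+q)/\xi\to0$.

## 6 Conclusions

For a design of full column rank, the SP estimator is exactly an average of $1+\sum_aq_a(q_a+1)/2$ sub-models in the original regressors, and almost never of fewer. When the condition number is bounded, any fixed accuracy in operator norm is reached with a number of sub-models that does not depend on the number of regressors.

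The approximation theorem is an existence result, and its bound improves on random sampling only when $q$ is very large. The best exponent of $k$ lies between $1/8$ and $1/2$, and we have not determined it. Nor do we know whether the dependence on $\kappa$ in (7) can be removed.
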